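# Minimal Generators of Path Systems in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a system of subpaths of a directed path, Győri proved that the minimum size γ of a generator equals the maximum size σ of a strongly representable subsystem. Frank and Jordán extended the equality to directed circuits. We determine how much of it survives in arbitrary digraphs: the largest γ of a system of directed paths with σ ≤ s is $s\cdot 2^{\Theta(\sqrt{\log s})}$. The lower bound is attained already on a directed path whose edges are doubled. Thus γ/σ is not bounded by any power of log σ, although $\gamma\le\sigma^{1+o(1)}$ in every digraph. On arborescences, where the equality was known to fail, we show that γ ≤ 3σ.

## 1. Introduction

Let $\mathcal F$ be a finite system of directed paths in a digraph. A system $\mathcal B$ of paths is a *generator* of $\mathcal F$ if every member of $\mathcal F$ is a union of members of $\mathcal B$. The problem we study is to estimate the minimum cardinality $\gamma(\mathcal F)$ of a generator.

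There is a natural lower bound. Choose some members of $\mathcal F$, each with a representing edge, so that no two of them have a common subpath containing both representatives. A generator then needs a separate path for each chosen member. Such a subsystem is called *strongly representable*, and its maximum cardinality is denoted by $\sigma(\mathcal F)$.

Győri [6] proved that γ = σ when the digraph is a path. Franzblau and Kleitman [4] gave an algorithmic proof, and Lubiw [10] found a weighted version. Frank and Jordán [3] derived these min–max relations from their theorem on covering pairs of sets, and extended them to directed circuits [3, Theorems 6.1 and 6.3]. Further algorithms were given by Knuth [9], Frank [2], and Végh and Benczúr [14].

After their Theorem 6.1, Frank and Jordán point to a limit of such extensions: by an example of Lubiw, equality may fail on an arborescence. This leaves open how badly it can fail in other digraphs. We know of no earlier examples with γ/σ unbounded, and of no earlier near-linear bound on γ in terms of σ valid in all digraphs.

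We provide both, and the two bounds match up to the constant in the exponent. If every edge of a directed path is replaced by two parallel edges, then γ/σ can be as large as $2^{c\sqrt{\log\sigma}}$. In no digraph can it exceed $2^{C\sqrt{\log 2\sigma}}$.

The construction applies one operation $t$ times. Each application multiplies the length of the paths by $2^{O(t)}$ and, up to a small error, halves the set of positions where representatives can be placed. For the upper bound we divide the distances along a path into $O(\sqrt{\log\sigma})$ scales, and lose a constant factor on average for each scale.

Several tools are standard. The norm estimate in Lemma 3.1 is modelled on the analysis of random walks on expanders due to Ajtai, Komlós, and Szemerédi (see [8]). The random levels in Lemma 4.1 are those of skip lists [12]. Lemma 4.2 is the familiar greedy argument for dominating sets in tournaments [1]. Section 5 uses the sampling theorems of [7, 13].

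The main results are stated in Section 2. Section 3 contains the construction. The upper bound is proved in Sections 4 and 5, and arborescences are treated in Section 6.

We close this section with notation. Digraphs may have parallel edges. A *path* is directed, has at least one edge, repeats no node, and is identified with its edge set. If the edge $a$ equals or precedes the edge $b$ on a path $P$, then $P[a,b]$ is the subpath with first edge $a$ and last edge $b$. We write log for $\log_2$.

A *cell* of $\mathcal F$ is a pair $(F,f)$ with $f\in F\in\mathcal F$; it is called a represented path in [3]. A path $B$ *covers* $(F,f)$ if $f\in B\subseteq F$. Two distinct cells are *dependent* if some path covers both. In particular, cells with the same path or the same edge are dependent. A set of cells is *independent* if no two of its members are dependent. Thus γ is the minimum number of paths covering all cells, and σ is the maximum size of an independent set.

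Let $\gamma^*$ be the optimum of the fractional covering problem. By duality, it is the maximum total weight of a non-negative weighting of the cells in which no path covers weight more than 1. Clearly $\sigma\le\gamma^*\le\gamma$.

## 2. Main Results

The *doubled path* of length $L$ has nodes $v_0,\dots,v_L$ and two parallel edges from $v_{p-1}$ to $v_p$ for each $p$.

**Theorem 2.1.** *There is a constant $C_1$ with the following property. For every integer $t\ge1$ there is a non-empty system $\mathcal F$ of at most $2^{C_1t^2}$ paths, on a doubled path of length at most $2^{C_1t^2}$, for which*
$$\gamma(\mathcal F)\ge\gamma^*(\mathcal F)\ge \frac{2^t}{9}\,\sigma(\mathcal F).$$

**Theorem 2.2.** *There is a constant $C_2$ such that every non-empty system of paths in a digraph satisfies*
$$\gamma\le\sigma\cdot 2^{C_2\sqrt{\log 2\sigma}}.$$

Let $g(s)$ be the supremum of γ over all path systems with σ ≤ s. Let $g_2(s)$ be the same supremum over systems on doubled paths.

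**Corollary 2.3.** *There are constants $c,C>0$ such that, for every sufficiently large $s$,*
$$s\cdot2^{c\sqrt{\log s}}\le g_2(s)\le g(s)\le s\cdot2^{C\sqrt{\log s}}.$$

*Proof.* The last inequality follows from Theorem 2.2. For the first, take the system $\mathcal F$ of Theorem 2.1 with $t:=\lfloor\sqrt{(\log s)/C_1}\rfloor$. Then $\sigma(\mathcal F)\le|\mathcal F|\le s$. Place $\lfloor s/\sigma(\mathcal F)\rfloor$ copies of it on edge-disjoint stretches of a doubled path. Both parameters add over the copies, so the new system has $s/2\le\sigma\le s$ and $\gamma\ge 2^ts/18$. ∎

*Remark.* Subdividing edges changes neither σ nor γ. Hence the lower bound also holds in simple acyclic planar digraphs with in-degrees and out-degrees at most two.

## 3. Path Systems on a Doubled Path

We first allow more than two parallel edges. Label the edges from $v_{p-1}$ to $v_p$ by the letters of an alphabet. A path from $v_0$ to $v_L$ is then a word of length $L$, and a cell is a pair $(w,p)$ consisting of a word and a position. Two distinct cells $(w,p)$ and $(w',p')$ with $p\le p'$ are dependent precisely when $w$ and $w'$ agree on the interval $[p,p']$.

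A *list* of words may contain repetitions, and its entries are counted separately.

We use the theorem of Gabber and Galil [5] in the form of [8, Theorem 8.2]: for every $z\ge2$ there is an 8-regular undirected multigraph on $z^2$ nodes whose eigenvalues, other than the largest, have absolute value at most $5\sqrt2$. The square of its adjacency matrix is a symmetric non-negative integer matrix $M$ with row sums 64. On vectors orthogonal to the constants, $M/64$ has norm at most $\lambda:=25/32$.

**Lemma 3.1.** *For every integer $K\ge2$ there is an odd positive integer $h=O(\log K)$ with the following property, where $n:=2^h$ and $d:=64^h$. For every perfect square $W\ge4$ there is a list $R$ of $dW$ words of length $n$ over $\{1,\dots,W\}$ such that:*

(i) *at each position, each letter occurs in exactly $d$ entries of $R$;*

(ii) *if sublists $A_x,B_x\subseteq R$ $(1\le x\le n)$ satisfy*
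$$\text{no }u\in A_x\text{ and }u'\in B_{x'}\text{ with }x<x'\text{ agree on }[x,x'],\tag{3.1}$$
*then $\sum_x\min(|A_x|,|B_x|)\le 2n|R|/K$.*

It is essential that $h$ does not depend on $W$.

*Proof.* Let $R_0$ consist of the $W$ one-letter words. Given $R_j$, whose size $64^jW$ is a square, take a matrix $M$ as above indexed by $R_j$. Let $R_{j+1}$ contain $M(v_1,v_2)$ entries $v=v_1v_2$ for each ordered pair $(v_1,v_2)$. Put $R:=R_h$, where $h$ will be chosen at the end.

Repeated halving of $\{1,\dots,n\}$ gives the *dyadic* intervals. For a dyadic interval $J$ of length $2^j$, the construction gives a map $\pi_J:R\to R_j$ such that $\pi_J(u)$ spells the restriction of $u$ to $J$. All fibres of $\pi_J$ have the same size. This proves (i).

Give each $R_j$ the uniform probability measure, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Suppose that (3.1) holds, and put
$$X:=\{x:\ |A_x|\ge|R|/K\text{ and }|B_x|\ge |R|/K\}.$$
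It suffices to prove that $|X|\le n/K$.

For a dyadic interval $J$ meeting $X$, let $a(J)$ be the minimum norm of a convex combination of the characteristic functions of the sets $\pi_J(A_x)$, $x\in X\cap J$. Define $b(J)$ in the same way from the sets $B_x$. All these functions have mean at least $1/K$, so
$$1/K\le a(J),\,b(J)\le1.\tag{3.2}$$

Let $J_1$ and $J_2$ be the left and right halves of $J$. If $x\in J_i$ and $v=v_1v_2\in\pi_J(A_x)$, then $v_i\in\pi_{J_i}(A_x)$. The same holds for $B_x$. Hence, whenever $J_i$ meets $X$,
$$a(J)\le a(J_i)\quad\text{and}\quad b(J)\le b(J_i).\tag{3.3}$$

We claim that if both halves meet $X$, then
$$a(J)b(J)\le\theta\sqrt{a(J_1)b(J_1)a(J_2)b(J_2)},\qquad\text{where }\theta:=\sqrt{0.995}.\tag{3.4}$$
By (3.1), the sets $U:=\bigcup_{x\in J_1}\pi_J(A_x)$ and $\bigcup_{x\in J_2}\pi_J(B_x)$ are disjoint. By symmetry we may assume that $U$ has measure at most $1/2$.

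Write $s_i:=a(J_i)$, and let $s_i\varphi_i$ be a convex combination attaining $a(J_i)$. Thus $\varphi_i\ge0$ and $\|\varphi_i\|=1$. Mix the coefficients of the two combinations with weights $s_2/(s_1+s_2)$ and $s_1/(s_1+s_2)$. The resulting convex combination for $J$ is pointwise at most
$$\frac{s_1s_2}{s_1+s_2}\bigl(1_U(v)\varphi_1(v_1)+\varphi_2(v_2)\bigr).$$
Therefore
$$a(J)\le\sqrt{s_1s_2}\,\sqrt{(1+\mu)/2},\qquad\text{where }\mu:=\mathbf E\bigl[1_U(v)\varphi_1(v_1)\varphi_2(v_2)\bigr].$$

Let $\delta:=\|\varphi_1-\mathbf E\varphi_1\|$, so that $(\mathbf E\varphi_1)^2=1-\delta^2$. The Cauchy–Schwarz inequality gives two estimates:
$$\mu\le\|1_U(v)\varphi_1(v_1)\|\le 2^{-1/2}+\delta,\qquad
\mu\le\|(M/64)\varphi_1\|\le\sqrt{1-(1-\lambda^2)\delta^2}.$$
Use the first if $\delta\le1/4$ and the second otherwise. In both cases $\mu\le0.99$. Since (3.3) gives $b(J)\le\sqrt{b(J_1)b(J_2)}$, inequality (3.4) follows.

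Define $\kappa(J)\ge0$ by $a(J)b(J)=\theta^{\kappa(J)}$. We show by induction that an interval $J$ of length $2^j$ meeting $X$ satisfies
$$|X\cap J|\le(3/2)^j\,2^{\kappa(J)}.$$
This is clear for $j=0$, and it follows from (3.3) if only one half meets $X$. If both halves meet $X$, then both $\kappa(J_i)$ are at most $\kappa(J)$ by (3.3), and one is at most $\kappa(J)-1$ by (3.4). Adding the two inductive bounds proves the inequality.

By (3.2), $\kappa(J)\le2\log K/\log(1/\theta)$. Thus $|X|/n\le(3/4)^hK^{2/\log(1/\theta)}$, which is at most $1/K$ for a suitable odd $h=O(\log K)$. ∎

We now describe the construction. Fix $t\ge1$, let $K:=4^t$, and take $n$ and $d$ from Lemma 3.1. Put
$$q:=2dKn,\qquad L_i:=q^i,\qquad W_i:=KL_i.$$
Since $h$ is odd, $q$ and all the $W_i$ are powers of 4. Also $q=2^{O(t)}$.

For $i=0,\dots,t$ we define a list $\mathcal W_i$ of $W_i$ words of length $L_i$ over $\{0,1,\dots,K\}$. Each entry has one *distinguished* position, and hence one distinguished cell. We maintain the following property.

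(∗) *For each position and each non-zero letter, exactly one distinguished cell has that position and that letter.*

In particular, no word consists only of zeros. The list $\mathcal W_0$ consists of the one-letter words $1,\dots,K$.

To define $\mathcal W_i$, apply Lemma 3.1 with the entries of $\mathcal W_{i-1}$ as letters. For $u=u_1\cdots u_n\in R$, let $\hat u$ be the word consisting of $2dK$ copies of $u_1$, followed by $2dK$ copies of $u_2$, and so on. Its length is $L_i$. We divide the $L_i$ positions as follows.

- The positions occupied by one copy of one $u_x$ form a *block*.
- The $2dK$ blocks occupied by the copies of $u_x$ form *slot* $x$.
- The first half of a slot is its *B-half*, and the second half is its *A-half*.
- Each half is divided into $d$ *runs* of $K$ consecutive blocks.

For each $x$ and each entry $w$ of $\mathcal W_{i-1}$, number the entries $u\in R$ with $u_x=w$ by $1,\dots,d$. Let $\iota(u,x)$ be the number given to $u$. For every pair $(u,x)$ we put $2K$ entries into $\mathcal W_i$.

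- For each block β in run $\iota(u,x)$ of the A-half of slot $x$, take $\hat u$ and replace all letters before β by zeros. These entries have *label* $(u,x,A)$.
- For each block β in run $\iota(u,x)$ of the B-half of slot $x$, take $\hat u$ and replace all letters after β by zeros. These entries have label $(u,x,B)$.

We call them A-words and B-words, respectively. In both cases the distinguished position is that of the copy of $u_x$ in β. Every pair consisting of a block and an entry of $\mathcal W_{i-1}$ occurs exactly once as $(\beta,u_x)$. Hence there are $W_i$ entries, and (∗) is preserved.

**Lemma 3.2.** *No path covers three distinguished cells of $\mathcal W_i$. A path covering two of them contains neither the first nor the last position.*

*Proof.* We use induction on $i$. For $i=0$ no two cells are dependent. Let $i\ge1$, and let $P$ cover at least two distinguished cells.

Suppose that two of these lie in the same block. Distinguished cells in one block restrict to distinct distinguished cells of $\mathcal W_{i-1}$. By induction, $P$ contains neither the first nor the last position of that block. So $P$ lies inside the block, and both assertions follow from the inductive hypothesis.

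Otherwise the cells lie in distinct blocks. Consider two of them, in blocks $\beta<\beta'$. Their words agree at both distinguished positions, so both words are non-zero in β and in β′. The word distinguished in β is therefore an A-word, and the other is a B-word. This rules out three cells, since the middle one would be of both kinds.

The first block of all belongs to a B-half. Every A-word is zero on it, and no B-word is. The two words thus differ at a position before β, so $P$ does not contain the first position. The last block belongs to an A-half, and the same argument applies at that end. ∎

Put $N:=W_t$.

**Lemma 3.3.** *The system of words occurring in $\mathcal W_t$ has $\sigma\le 3N/2^t$.*

*Proof.* Take an independent set of cells. At most $L_t=N/K$ of them have letter zero, since their edges are distinct. Let $I$ be the set of the remaining cells.

Divide the positions into consecutive *$i$-intervals* of length $L_i$. By construction, the restriction of a word of $\mathcal W_t$ to an $i$-interval is either zero or a word of $\mathcal W_i$.

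Fix $i\ge1$ and an $i$-interval $J$. For each cell of $I$ with position in $J$, choose an entry of $\mathcal W_i$ spelling the restriction of its word, and give the cell the label of that entry. Each label determines a run. Call the cell *stray* if its position lies outside this run.

A stray cell with label $(u,x,A)$ lies after the run, because its letter is non-zero. All entries with this label agree with $\hat u$ after the run. Hence there is at most one such cell. The same holds for $(u,x,B)$. So $J$ contains at most $2n|R|=W_i/K$ stray cells.

Two cells assigned the same entry would be dependent, so at most $K$ cells have any given label. Let $A_x$ consist of those $u$ for which some non-stray cell has label $(u,x,A)$, and define $B_x$ analogously.

These sublists satisfy (3.1). Indeed, let $u\in A_x$ and $u'\in B_{x'}$ with $x<x'$. The corresponding cells lie in slots $x$ and $x'$. Within $J$, the word of the first agrees with $\hat u$ from its position onwards, and the word of the second agrees with $\hat u'$ up to its position. If $u$ and $u'$ agreed on $[x,x']$, the two cells would be dependent.

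In slot $x$ of $J$, *discard* the A-half if $|A_x|\le|B_x|$, and the B-half otherwise. By Lemma 3.1, the number of non-stray cells in discarded halves is at most
$$K\sum_x\min(|A_x|,|B_x|)\le2n|R|=W_i/K.$$
So the discarded halves of $J$ contain at most $2W_i/K$ cells of $I$. There are $N/W_i$ choices of $J$ for each $i$. Hence at most $2tN/K$ cells of $I$ have a position that is discarded for some $i$.

For each $i$, exactly half of the $(i-1)$-intervals in every $i$-interval are discarded. Thus exactly $L_t/2^t$ positions are never discarded, and each carries at most $K$ cells of $I$. It follows that
$$\sigma\le \frac{N}{2^t}+\frac{(2t+1)N}{4^t}\le\frac{3N}{2^t}.\qquad∎$$

*Proof of Theorem 2.1.* Give the letters $0,\dots,K$ distinct binary codes of length $2t+1$. In every word of $\mathcal W_t$, replace each letter by $K$ consecutive copies of its code. This gives a system $\mathcal F$ on a doubled path. Its length and cardinality are $2^{O(t^2)}$.

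Every cell of $\mathcal F$ comes from a cell of $\mathcal W_t$. Two distinct cells coming from equal or dependent cells are dependent. Lemma 3.3 therefore gives $\sigma(\mathcal F)\le3N/2^t$.

For each distinguished cell $(w,p)$, consider the $K$ copies of the code replacing position $p$ of $w$. Put weight $1/K$ on the cell at the first position of each copy. The total weight is $N$.

Let $P$ be a path. The old positions for which $P$ spans a complete copy of a code form an interval. All words of $\mathcal W_t$ whose encodings contain $P$ agree on that interval. By Lemma 3.2, $P$ covers weight at most 2 in the copies it spans completely. At most one further copy has its first position in $P$, and by (∗) the total weight at that position is 1. Thus no path covers weight more than 3, and
$$\gamma^*(\mathcal F)\ge N/3\ge2^t\sigma(\mathcal F)/9.\qquad∎$$

## 4. Covering Cells in Arbitrary Digraphs

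We first prove an upper bound that depends on the size of the system.

**Theorem 4.0.** *Let $m\ge2$. Let $\mathcal F$ be a non-empty system of at most $m$ paths in a digraph, and let $E_0$ be a set of at most $m$ edges. The cells $(F,f)$ with $f\in E_0$ can be covered by $\sigma(\mathcal F)\,2^{O(\sqrt{\log m})}$ paths.*

Throughout this section $\sigma:=\sigma(\mathcal F)$ and
$$T:=\lceil\sqrt{\log 4m}\,\rceil,\qquad K:=2^T,\qquad r:=\lceil K\ln(4m^2T)\rceil=2^{O(T)}.$$

We shall give each node a *level* in $\{0,\dots,T\}$. For $1\le k\le T+1$, cutting a path at all its inner nodes of level at least $k$ divides it into *$k$-pieces*. We call $k$ the *order* of these pieces, and always regard a piece together with its order. The $k$-pieces refine the $(k+1)$-pieces, and the only $(T+1)$-piece of a path is the path itself.

**Lemma 4.1.** *The levels can be chosen so that the head of every edge of $E_0$ has positive level and, for $1\le k\le T$, every $(k+1)$-piece of a member of $\mathcal F$ has fewer than $r$ inner nodes of level $k$.*

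*Proof.* Give the heads of the edges of $E_0$ independent random positive levels, each being at least $k$ with probability $K^{1-k}$. All other nodes get level 0. The probability that some level exceeds $T$ is at most $mK^{-T}\le1/4$.

Fix $F$ and $k$, and condition on the set of nodes of $F$ of level at least $k$. There are at most $m$ of them. Each has level exactly $k$ with probability $1-1/K$, independently. The probability that some $r$ consecutive ones all have level $k$ is at most $me^{-r/K}$. The sum of these bounds over $F$ and $k$ is at most $1/4$. ∎

Fix such levels.

**Lemma 4.2.** *Every orientation of a graph with $z\ge1$ vertices and stability number at most σ has a set $S$ of at most $2\sigma\ln z+1$ vertices such that every other vertex sends an arc into $S$.*

*Proof.* By Turán's theorem, any $z'$ vertices span at least $z'(z'/\sigma-1)/2$ edges. So one of them, together with its in-neighbours, accounts for at least $z'/(2\sigma)$ of the $z'$ vertices. Put it into $S$, delete it and its in-neighbours, and repeat. After $i$ steps at most $ze^{-i/(2\sigma)}$ vertices remain. ∎

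For each $k\le T$ we shall select some $k$-pieces of members of $\mathcal F$ and call them *$k$-lines*. Let $f$ be an edge of a path $P$, and let $Q$ be the $k$-piece of $P$ containing $f$. We say that $f$ is *$k$-supported in $P$* if both of the following hold:

- the initial segment of $Q$ ending with $f$ is an initial segment of a $k$-line;
- the terminal segment of $Q$ starting with $f$ is a terminal segment of a $k$-line.

The two lines may differ. The property depends only on $Q$, $k$, and $f$.

**Lemma 4.3.** *One can choose $\sigma2^{O(T)}$ lines and a set $E_1\subseteq E_0$ with $|E_0-E_1|\le\sigma2^{O(T)}$ so that, for every cell $(F,f)$ with $f\in E_1$, the edge $f$ is $k$-supported in $F$ for some $k\le T$.*

*Proof.* Form a graph on the at most $m^2$ cells with edges in $E_0$ by joining dependent cells. Its stability number is at most σ.

If two dependent cells have different edges, their paths have a common subpath that begins with one of these edges and ends with the other. Accordingly, one cell is *earlier* and the other is *later*. The *level of the pair* is the highest level of an inner node of this subpath. It lies in $\{1,\dots,T\}$.

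For each $Z\subseteq\{1,\dots,T\}$, orient the pairs with level in $Z$ towards the later cell, and the pairs with level outside $Z$ towards the earlier cell. Orient pairs with the same edge arbitrarily. Let $S_Z$ be the set given by Lemma 4.2, and put $S:=\bigcup_ZS_Z$. Then
$$|S|\le2^T(4\sigma\ln m+1)=\sigma2^{O(T)}.$$

Let $E_1$ consist of the edges of $E_0$ that are not the edge of any cell in $S$. For each $(F',f')\in S$ and each $k\le T$, take as $k$-lines all $k$-pieces of the $(k+1)$-piece of $F'$ containing $f'$. By Lemma 4.1 there are at most $|S|Tr$ lines.

Let $(F,f)$ be a cell with $f\in E_1$. Let $Z$ be the set of levels at which it has an earlier neighbour in $S$. In the orientation belonging to $Z$, the cell sends an arc into $S_Z$. Let $k$ be the level of this arc. If $k\notin Z$, the arc would lead to an earlier neighbour, contrary to the definition of $Z$. So $k\in Z$, and $(F,f)$ has both an earlier and a later neighbour in $S$ at level $k$.

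Let $(F',f')$ be the earlier neighbour. The common subpath $F[f',f]=F'[f',f]$ has an inner node of level $k$ and none of higher level. The $k$-pieces of $F$ and $F'$ containing $f$ both start at the last such node, and they agree through $f$. The piece of $F'$ lies in the $(k+1)$-piece containing $f'$, so it is a $k$-line. The later neighbour supplies the other required line in the same way. ∎

Fix these lines and $E_1$. A $k$-piece is *easy* if each of its edges in $E_1$ is $j$-supported in it for some $j\le\min(k,T)$. Otherwise it is *hard*. By Lemma 4.3, every member of $\mathcal F$ is easy as a $(T+1)$-piece.

Let $f$ be an edge of a $k$-piece $Q$. A *flank* of $f$ in $Q$ is a $j$-piece of $Q$, with $j<k$, that does not contain $f$ but lies in the $(j+1)$-piece containing $f$. It is a *left* or a *right* flank according as it precedes or follows $f$. The flanks are edge-disjoint, and their orders do not decrease as we move away from $f$. The left flanks are determined by the part of $Q$ up to $f$, and the right flanks by the part from $f$ onwards.

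The following lemma is the main step.

**Lemma 4.4.** *Let $(F,f)$ be a cell with $f\in E_1$, and let $Q$ be the easy piece of $F$ of least order containing $f$. Let $H_1,\dots,H_q$ be the hard right flanks of $f$ in $Q$, listed from the nearest to the farthest. There is a line $X$ containing $f$, whose order $j$ is at most that of $Q$, such that:*

(a) *$X$ and the $j$-piece of $Q$ containing $f$ have the same initial segment ending with $f$;*

(b) *for every $k<j$, the $k$-piece of $X$ containing $f$ is hard;*

(c) *if $q>T$, then $X$ contains the subpath of $Q$ from $f$ to the end of $H_{q-T}$.*

*Proof.* We construct lines $X_1,X_2,\dots$ of strictly decreasing orders. At the start of step $i$ we have an easy piece $Q_i$ containing $f$. It satisfies (a), with its own order in place of $j$, and if $i\le q$ then $H_{q-i+1}$ is a right flank of $f$ in $Q_i$. Initially $Q_1:=Q$.

If $i>q$, put $g_i:=f$. If $i\le q$, let $k$ be the order of $H_{q-i+1}$. Since this piece is hard, it has an edge $g_i\in E_1$ that is not $k'$-supported in it for any $k'\le k$.

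As $Q_i$ is easy, $g_i$ is $j$-supported in $Q_i$ for some $j\le T$ not exceeding the order of $Q_i$. The $j$-piece of $Q_i$ containing $g_i$ also contains $f$. This is trivial if $g_i=f$. Otherwise $j>k$, and it follows from the definition of a flank. Let $X_i$ be a $j$-line that begins with the initial segment of this piece through $g_i$. Then $X_i$ satisfies (a) and contains $Q[f,g_i]$.

If $X_i$ satisfies (b), stop. Otherwise let $Q_{i+1}$ be an easy piece of $X_i$ that contains $f$ and has order less than $j$. It inherits (a).

We claim that $Q_{i+1}$ contains $g_i$. If not, it ends at an inner node of the common subpath $Q[f,g_i]$ of $X_i$ and $Q$. Together with (a), this shows that $Q_{i+1}$ is also a piece of $Q$. It is easy, contains $f$, and has smaller order than $Q$, contradicting the choice of $Q$.

Thus $Q_{i+1}$ contains $Q[f,g_i]$. If $i<q$, this subpath extends beyond $H_{q-i}$, so $H_{q-i}$ is a right flank of $f$ in $Q_{i+1}$. The construction can continue.

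The orders of the lines lie in $\{1,\dots,T\}$, so we stop at some $i\le T$. If $q>T$, then $g_i\in H_{q-i+1}$ lies beyond $H_{q-T}$. Hence $X:=X_i$ satisfies (c) as well. ∎

*Proof of Theorem 4.0.* With each line associate an ordered rooted tree. Its root is the line itself, and the children of a $k$-piece, for $k\ge2$, are its hard $(k-1)$-pieces in their natural order.

The *left rank* of a vertex of this tree is the total number of earlier siblings of the vertex and of its ancestors. A vertex at depth $e\le T-1$ is determined by the $e$ numbers in this sum. So the number of vertices of left rank at most $T$ is at most
$$\sum_{e=0}^{T-1}\binom{T+e}{e}=\binom{2T}{T-1}\le4^T.$$
Define the *right rank* in the same way using later siblings. On the line, *mark* the last edge of every vertex whose left rank or right rank is at most $T$. Each line has at most $2\cdot4^T$ marked edges.

**Claim 4.5.** *For every cell $(F,f)$ with $f\in E_1$, there is a subpath $F[a,b]$ containing $f$ and lying in two lines $X$ and $Y$, possibly equal, such that $a$ is marked on $X$ and $b$ is marked on $Y$.*

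*Proof.* Take $Q$, $H_1,\dots,H_q$, and $X$ from Lemma 4.4. Let $G_1,\dots,G_p$ be the hard left flanks of $f$ in $Q$, listed from the nearest to the farthest. The proof of Lemma 4.4 applies equally with left and right interchanged. Let $Y$ be the line obtained in that way.

By (a), the hard left flanks of $f$ in $X$ are $G_1,\dots,G_{p'}$ for some $p'\le p$. By (b), the pieces of $X$ containing $f$ form a path from the root in the tree of $X$, ending with a 1-piece. The earlier siblings of the vertices on this path are exactly $G_1,\dots,G_{p'}$.

If $p'\le T$, the 1-piece containing $f$ has left rank at most $T$. Its last edge is $f$, since the head of $f$ has positive level. In this case put $a:=f$. If $p'>T$, then $G_{p'-T}$ has left rank exactly $T$, and we let $a$ be its last edge.

In both cases $a$ is marked on $X$, and $F[a,f]\subseteq X$. We also have $F[a,f]\subseteq Y$. This is trivial if $a=f$, and otherwise follows from (c) for $Y$, since $p'-T\le p-T$.

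Similarly, the hard right flanks of $f$ in $Y$ are $H_1,\dots,H_{q'}$ for some $q'\le q$. Let $b:=f$ if $q'\le T$, and let $b$ be the last edge of $H_{q'-T}$ otherwise. Then $b$ is marked on $Y$, and $F[f,b]$ lies in both $Y$ and $X$. ∎

For each line and each marked edge $e$ on it, select the following subpaths of the line:

1. the path $\{e\}$;
2. each subpath starting with $e$ whose last node has positive level, at least as high as the level of any of its inner nodes;
3. each subpath ending with $e$ whose first node has this property.

Fix a member of $\mathcal F$ containing the line. A subpath of the second kind whose last node has level $k$ lies in the $(k+1)$-piece of that member containing $e$. By Lemma 4.1 there are at most $r$ such subpaths for each $k$. The same holds for the third kind. So at most $2rT+1$ paths are selected for each marked edge of each line, and the total is $\sigma2^{O(T)}$.

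Let $(F,f)$ be a cell with $f\in E_1$, and apply Claim 4.5. If $a=b$, then $\{f\}$ was selected. Otherwise cut $F[a,b]$ at an inner node of highest level. This level is positive, because the head of $a$ has positive level. The first part was selected for $a$ on $X$, and the second for $b$ on $Y$. One of them covers $(F,f)$.

Adding the one-edge paths for the edges of $E_0-E_1$ completes the required cover. ∎

## 5. Fractional Generators and Sampling

To remove the dependence on $m$, we use three standard facts. Consider a set system of Vapnik–Chervonenkis (VC) dimension at most Δ on a finite probability space, and let $0<\varepsilon\le1$.

1. Some set of $O_\Delta(\varepsilon^{-1}\log(2/\varepsilon))$ points meets every member of measure at least ε (Haussler and Welzl [7]).
2. There is a non-empty multiset of $O_\Delta(\varepsilon^{-2}\log(2/\varepsilon))$ points whose proportion in each member differs from the measure of that member by at most ε (Vapnik and Chervonenkis [13]).
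3. The dual set system has VC dimension less than $2^{\Delta+1}$ (see [11, Chapter 10]).

Take as points the subpaths of members of $\mathcal F$. With each cell associate the set of subpaths covering it.

**Lemma 5.1.** *This set system has VC dimension at most 16.*

*Proof.* Let $\mathcal P$ be a set of $z$ paths, and suppose that some of them cover $(F,f)$. Those that do are subpaths of $F$ through $f$. Hence their union is the union of two of them, say $B_1\cup B_2$, and their intersection is the intersection of two of them, say $B_3\cap B_4$. A path $B\in\mathcal P$ covers $(F,f)$ if and only if
$$B_3\cap B_4\subseteq B\subseteq B_1\cup B_2.$$
So the system has at most $z^4+1$ traces on $\mathcal P$. Finally, $17^4+1<2^{17}$. ∎

*Proof of Theorem 2.2.* Normalize an optimal fractional cover to a probability measure, and apply the first fact with $\varepsilon:=1/\gamma^*$. This gives
$$\gamma=O(\gamma^*\log2\gamma^*).\tag{5.1}$$

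An optimal dual solution, normalized, is a probability measure on the cells in which every path covers measure at most $1/\gamma^*$. By the second and third facts, there is a non-empty multiset of $O((\gamma^*)^3)$ cells of which no path covers more than a fraction $2/\gamma^*$. At least $\gamma^*/2$ paths are needed to cover it.

Apply Theorem 4.0 to the paths and edges of these cells. Passing to a subsystem does not increase σ, so
$$\gamma^*\le\sigma\,2^{O(\sqrt{\log2\gamma^*})}.\tag{5.2}$$
The last factor is $O(\sqrt{\gamma^*})$, whence $\gamma^*=O(\sigma^2)$. We may therefore replace $\log2\gamma^*$ by $\log 2\sigma$ in (5.1) and (5.2), and the theorem follows. ∎

*Remark.* By (5.1), rounding a fractional generator costs only a logarithmic factor. The larger gap in Theorem 2.1 lies between fractional and integral independent sets.

## 6. Subpaths of an Arborescence

Lubiw's example cannot be amplified to an unbounded ratio within arborescences.

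**Theorem 6.1.** *Every system of directed subpaths of an arborescence satisfies γ ≤ 3σ.*

*Proof.* Delete the edges that lie in no member. At each node with both an entering and a leaving edge, link the entering edge to one leaving edge. This partitions the edges into paths, which we call *branches*. Each branch ends at a node with no leaving edge.

Let $Z$ be the set of last edges of members. For each $f\in Z$ choose a member ending with $f$. The resulting cells are independent, so $|Z|\le\sigma$. The last edge of every branch is in $Z$, so there are at most σ branches.

Cut each member into its intersections with the branches. Every part except the first is an initial segment of a branch, and is determined by its last edge. That edge either belongs to $Z$ or enters the first node of a branch. Hence there are at most 2σ distinct parts of this kind.

For a branch $H$, let $\mathcal F_H$ consist of the first parts lying in $H$. By Győri's theorem it has a generator of size $\sigma(\mathcal F_H)$. Choose a maximum independent set of cells in each $\mathcal F_H$, and replace each first part by a member from which it came.

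Cells obtained from the same branch remain independent. Suppose that cells $(F,f)$ and $(F',f')$ from different branches were dependent, with $f$ preceding $f'$. Then $F'$ would contain $f$ before $f'$. This is impossible, since $f'$ lies in the first part of $F'$ and $f$ lies in another branch. Hence $\sum_H\sigma(\mathcal F_H)\le\sigma$. The generators of the systems $\mathcal F_H$, together with the other parts, form a generator of size at most 3σ. ∎
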